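# A Short Proof of Graph Reconstruction from Random Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of recovering an $n$-node graph, up to isomorphism, from unlabeled induced subgraphs that retain each node independently with probability $p$. The main theorem of McGregor and Sengupta (ICALP 2022) states that, for almost all graphs and $p=\tilde\Omega(n^{-1/6})$, recovery with probability $1-\delta$ is possible from $O(p^{-2}\log n\log(1/\delta))$ samples. We give a short proof of a stronger statement:

- For almost all graphs, $O(p^{-2}\log(n/\delta))$ samples suffice whenever $p\ge 15\sqrt{(\log_2 n)/n}$. The algorithm glues every two samples along a largest common induced subgraph. The key step is a deterministic lemma showing that any mismatch makes a common subgraph smaller. The only outside tool is the Chernoff bound.
- This number of samples is optimal up to a constant factor when $p$ is bounded away from $1$ and $\delta\le 1/3$.

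**2012 ACM Subject Classification** Mathematics of computing → Probability and statistics

**Keywords and phrases** graph reconstruction, sample complexity, common induced subgraph

## 1 Introduction

We study the following sampling model for an unknown graph $G$ on $n$ nodes, introduced by McGregor and Sengupta [6].

- **Unordered Model:** A set $A$ is drawn by keeping every node independently with probability $p$. The sample, called a *trace*, is the induced subgraph $G[A]$ with its node names erased. Given independent traces, we must output a graph isomorphic to $G$.

A statement holds for *almost all* graphs if the fraction of graphs on $\{1,\dots,n\}$ that satisfy it tends to $1$. The main result of [6] (Theorem 8 and Corollary 9 there) is that almost all graphs can be recovered with probability $1-\delta$ from $O(p^{-2}\log n\log(1/\delta))$ traces, provided $p\ge 12n^{-1/6}\log^{2/3}n$. This is the theorem we reprove. That paper also studies an ordered model, which we do not consider.

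**Earlier Proofs.** The difficulty is to decide which nodes two traces share. McGregor and Sengupta [6] suggest taking a largest common induced subgraph, and note that this works for $p>1/\sqrt2$ by a theorem of Müller [9]. For smaller $p$, they first show that isomorphisms between induced subgraphs of a random graph move only $O(\log n)$ nodes, using a decomposition of the node pairs into paths and cycles. They then subsample the common subgraph to avoid the moved nodes, bound the variational distance to an ideal subsample, and match the remaining nodes by their adjacency signatures. One of the properties used in that argument fails as stated (see Remark 6).

The simplest earlier proof we know of is in the same authors' paper on noisy traces [7]. Its success probability is averaged over $G$, and without noise its hypotheses require $p=\omega(n^{-1/2}\log^{3/2}n)$. Its algorithm has two stages. The first finds a best bijection whose size is prescribed to be just below the expected overlap. This stage is analyzed by counting bijections according to how many nodes they move, and splitting the moved pairs into three classes to obtain independence. The second stage finds the rest of the overlap using signatures.

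**Asymmetry and Graph Alignment.** We use two standard properties of random graphs. One is that any two nodes have very different neighborhoods, a quantity already studied by Erdős and Rényi [2]. The other is that independent random graphs have only logarithmic-size common induced subgraphs; Chatterjee and Diaconis [1] give the sharp result. Matching partially overlapping or partially correlated random graphs has been studied by Kazemi et al. [4] and Huang et al. [3]. Whether a random induced subgraph occurs only once in a random graph is studied by Krivelevich and Zhukovskii [5] and Shiu et al. [10]. Our proof relies on none of these results.

### 1.1 Our Results

Throughout, $\log$ is to base $2$.

1. **Upper Bound:** We define an explicit class that contains almost all graphs and depends on neither $p$ nor $\delta$. For $p\ge15\sqrt{(\log n)/n}$, every graph in the class can be reconstructed with probability at least $1-\delta$ from $O(p^{-2}\log(n/\delta))$ traces (Theorem 4 and Corollary 5). This implies the main result of [6] and the noiseless case of the upper bound in [7].

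2. **Lower Bound:** If $p$ is bounded away from $1$ and $\delta\le1/3$, then reconstructing almost all graphs requires $\Omega(p^{-2}\log(n/\delta))$ traces (Theorem 7). This is not needed for the upper bound.

The simplification is that, with high probability, the largest common subgraph needs no correction: it is *exactly* the overlap, with every node matched correctly. So there is no subsampling, no prescribed overlap size and no signature stage. The analysis also avoids the dependent events that arise from overlapping subgraphs, because the only isomorphisms we count are between disjoint sets of nodes.

The plan of matching traces in pairs, the use of a largest common subgraph, and the fact that isomorphisms move $O(\log n)$ nodes all come from [6]. The fact that distinct nodes differ on much of the overlap appears in the signature stage of [7]. Our contribution is Lemma 3, which derives the first fact in a few lines and combines it with the second to rule out moved nodes altogether.

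## 2 Reconstruction of Almost All Graphs

An *alignment* of two graphs is an isomorphism from an induced subgraph of the first to an induced subgraph of the second. Its *size* is the number of nodes in its domain. The algorithm is as follows.

1. Draw $T:=\lceil 3p^{-2}\log n\rceil$ traces. For every two of them, find an alignment of largest size.
2. In the disjoint union of the traces, merge each node with its images under these alignments. Output the resulting graph, discarding loops and repeated edges.

The correct alignment of $G[A]$ and $G[B]$ is the identity on $A\cap B$. We will show that an alignment can gain only $O(\log n)$ nodes by mismatching, while a single mismatch costs it more nodes of $A\cap B$ than that.

We assume $n\ge10$ and set $r:=\lceil5\log n\rceil\le 6\log n$. We use the following form of the Chernoff bound [8, Theorem 4.5]: if $X$ is binomial with mean $\mu$, then

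$$\Pr[X\le\mu/2]\le e^{-\mu/8}. \tag{1}$$

### 2.1 Diverse Graphs and Largest Alignments

For distinct nodes $u$ and $v$, let $D(u,v)$ be the set of other nodes that are adjacent to exactly one of them.

► **Definition 1 (Diverse Graphs).** *A graph on $n$ nodes is* diverse *if it has the following two properties:*

1. *No two disjoint sets of $r$ nodes induce isomorphic subgraphs.*
2. *$|D(u,v)|\ge n/5$ for all distinct nodes $u,v$.*

► **Theorem 2.** *All but an $n^{-\Omega(\log n)}$ fraction of the graphs on $\{1,\dots,n\}$ are diverse.*

**Proof.** Choose the graph uniformly at random. For $2r$ distinct nodes $u_1,\dots,u_r,v_1,\dots,v_r$, the map $u_i\mapsto v_i$ is an isomorphism with probability $2^{-\binom r2}$, since the two induced subgraphs are independent and uniform. So Property 1 fails with probability at most

$$n^{2r}\,2^{-\binom r2}=\left(n^4\,2^{1-r}\right)^{r/2}\le(2/n)^{r/2}.$$

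Each $|D(u,v)|$ has distribution $\mathrm{Bin}(n-2,1/2)$, and $n/5\le(n-2)/4$. By (1), Property 2 fails with probability at most $n^2e^{-(n-2)/16}$. ◀

The next lemma is the heart of the proof. It involves no randomness.

► **Lemma 3 (Exact Alignment).** *Let $G$ have Property 1. Let $A$ and $B$ be sets of nodes such that*

$$|D(u,v)\cap A\cap B|\ge3r\qquad\text{for all distinct nodes }u,v. \tag{2}$$

*Then the identity on $A\cap B$ is the unique largest alignment of $G[A]$ and $G[B]$.*

**Proof.** Let $\varphi$ be an alignment. Split its domain into the set $F$ of nodes it fixes and the set $M$ of nodes it moves, and note that $F\subseteq A\cap B$. If $M$ is empty, then $\varphi$ is a restriction of the identity on $A\cap B$. It therefore suffices to assume $M\neq\emptyset$ and show that $|M|+|F|<|A\cap B|$.

*The gain.* Let $U$ be a maximal subset of $M$ that is disjoint from its image $\varphi(U)$. Then $|U|<r$, as otherwise $r$ nodes of $U$ and their images would violate Property 1. By maximality, every $x\in M\setminus U$ satisfies $x\in\varphi(U)$ or $\varphi(x)\in U$. Hence $M\subseteq U\cup\varphi(U)\cup\varphi^{-1}(U)$, and so

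$$|M|<3r.$$

*The loss.* Pick $u\in M$ and let $v=\varphi(u)\ne u$. A node $w\in F$ is adjacent to $u$ if and only if $\varphi(w)=w$ is adjacent to $\varphi(u)=v$. Thus $F$ is disjoint from $D(u,v)$, and (2) gives

$$|F|\le|A\cap B|-3r.$$

Adding the two bounds completes the proof. ◀

### 2.2 Reconstruction of Diverse Graphs

It remains to check that the traces are likely to satisfy (2) and to cover every pair of nodes.

► **Theorem 4.** *Let $G$ be a diverse graph on $n\ge 10$ nodes, and let $15\sqrt{(\log n)/n}\le p\le1$. The algorithm outputs a graph isomorphic to $G$ with probability at least $1-n^{-2}$. Moreover, for every $\delta\in(0,1)$, we can recover $G$ with probability at least $1-\delta$ using $O(p^{-2}\log(n/\delta))$ traces.*

**Proof.** Let $A_1,\dots,A_T$ be the node sets of the traces. The bound on $p$ gives $T\le\lceil n/75\rceil\le n$.

For $i\ne j$ and $u\ne v$, the variable $|D(u,v)\cap A_i\cap A_j|$ is binomial. By Property 2, its mean is at least $p^2n/5\ge45\log n$. Since $3r\le18\log n$, inequality (1) shows that it is below $3r$ with probability at most $e^{-(45/8)\log n}\le n^{-8}$. There are at most $n^4$ choices of $i,j,u,v$. So, except with probability $n^{-4}$, every two traces satisfy (2).

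The probability that some pair of nodes is contained in no $A_i$ is at most

$$\binom n2(1-p^2)^T\le\frac{n^2}{2}\,e^{-3\log n}\le\frac{1}{2n^2}.$$

Hence, with probability at least $1-n^{-2}$, every two traces satisfy (2) and every pair of nodes lies in some trace. Assume this happens. By Lemma 3, the algorithm merges two nodes exactly when they are copies of the same node of $G$. Every node and every edge of $G$ occurs in a trace, and every edge of a trace comes from $G$. The output is therefore isomorphic to $G$.

For general $\delta$, run the algorithm $k$ times on fresh traces and return the most frequent isomorphism class. The answer is wrong only if at least $k/2$ runs fail, which has probability at most $2^k(n^{-2})^{k/2}=(2/n)^k$. This is at most $\delta$ for $k=\lceil\log(1/\delta)/\log(n/2)\rceil$, and then $kT=O(p^{-2}\log(n/\delta))$. ◀

Theorems 2 and 4 together give the main result.

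► **Corollary 5.** *For almost all $n$-node graphs $G$, the following holds for all $p\in[15\sqrt{(\log n)/n},\,1]$ and all $\delta\in(0,1)$: the procedure of Theorem 4 recovers $G$ with probability at least $1-\delta$ from $O(p^{-2}\log(n/\delta))$ traces.*

For large $n$, this range includes every $p=\tilde\Omega(n^{-1/6})$. Also, $\log(n/\delta)\le2\log n\log(1/\delta)$ for $\delta\le1/2$. So Corollary 5 implies [6, Corollary 9].

► **Remark 6.** Diverse graphs take the place of the *distinctive* graphs of [6, Definition 4], and some change to that definition is necessary. It requires every induced subgraph on at least $200\log n$ nodes to be asymmetric, which no large graph satisfies. To see this, we adapt an example from [6, Section 2.1]. Fix three nodes. Every other node has the same adjacency to at least two of them. So for some two of them, $u$ and $v$, there is a set $C$ of at least $(n-3)/3$ other nodes that avoids $D(u,v)$. Exchanging $u$ and $v$ is then an automorphism of $G[C\cup\{u,v\}]$.

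Thus, as worded, [6, Theorem 5] fails and [6, Theorem 8] is vacuous for large $n$. Theorems 2 and 4 replace these two statements, and the conclusion of [6] about almost all graphs stands.

## 3 A Lower Bound for Almost All Graphs

McGregor and Sengupta [6, footnote 1] justify optimality by counting the traces needed to see every edge of a perfect matching. We extend their observation to a lower bound that applies to almost all graphs and includes the dependence on $\delta$.

► **Theorem 7.** *Let $n\ge10$, $0<p<1$ and $0<\delta\le1/3$. Suppose an algorithm uses $t$ traces and, for each graph in a family containing at least $9/10$ of the graphs on $\{1,\dots,n\}$, succeeds with probability at least $1-\delta$. Then*

$$t\ge\frac{1-p^2}{2p^2}\,\ln\frac{n}{8\delta}.$$

**Proof.** Call a pair of nodes *unseen* if no trace contains both. A given pair is unseen with probability $x:=(1-p^2)^t$. Toggling the adjacency of an unseen pair leaves the traces unchanged, but changes the number of edges and hence the isomorphism class.

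The family contains more than half of all graphs, so two of its members differ only in the pair $\{1,2\}$. Run the algorithm on both, with the same node sets and the same internal randomness. Whenever this pair is unseen, at least one run fails. Hence $x\le2\delta$.

Next, let $G$ be uniformly random, so that the algorithm succeeds with probability at least $\frac9{10}\cdot\frac23=\frac35$. Conditioned on any node sets that leave a pair unseen, it succeeds with probability at most $1/2$, by toggling that pair. So the probability that no pair is unseen is at least $1/5$. Since $\lfloor n/2\rfloor$ disjoint pairs are unseen independently, we get $1/5\le e^{-x\lfloor n/2\rfloor}$, and hence $x\le4/n$.

Multiplying the two bounds gives $(1-p^2)^{2t}\le8\delta/n$. The theorem follows from $-\ln(1-p^2)\le p^2/(1-p^2)$. ◀

## 4 Conclusion and Open Problems

We showed that gluing traces along largest common induced subgraphs reconstructs almost all graphs when $p\ge15\sqrt{(\log n)/n}$. If, in addition, $p$ is bounded away from $1$ and $\delta\le1/3$, the sample complexity is $\Theta(p^{-2}\log(n/\delta))$.

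**Some Open Questions.** Our argument does not settle two questions raised in [6]. The first concerns much smaller $p$. When $p=o(n^{-1/2})$, two traces are usually disjoint, so a different way of assembling them is needed. The second concerns running time, since we find largest alignments by exhaustive search. It would also be interesting to know whether a version of Lemma 3 gives an equally short proof for the noisy traces of [7].
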